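\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noline,noend]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cRad}{\mathcal{R}^{\mathrm{ad}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\is}{i^\star}
\newcommand{\fhat}{\widehat f}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of Nonstochastic Bandits\\ with Composite Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit problem with composite anonymous feedback, each loss is paid in installments over $d+1$ rounds, and the player sees only the total due in each round. Cesa-Bianchi, Cesari, Colomboni, Gentile, and Mansour proved that regret of order $\sqrt{(d+1)KT}$ is achievable with $K$ arms and horizon $T$. Their proof uses blocks of random length and a stability analysis of FTRL with Tsallis entropy.

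We give a proof of a few lines that uses neither. Three copies of an ordinary bandit algorithm take turns on fixed blocks of $d$ rounds. The feedback of each copy is then wrong by an amount that is the same for all arms, and so cancels in the regret. Next, we give short proofs of the original reduction theorem and regret bound, for the original algorithm and under the original hypotheses. Finally, we prove a lower bound that matches up to a constant factor.
\end{abstract}

\section{Introduction}

An advertiser who changes campaigns every day can read the daily sales, but cannot tell which of the recent campaigns produced them. Bandits with anonymous feedback model this difficulty. They were introduced by \citet{pike} for stochastic rewards.

\citet{main} studied the nonstochastic version, in which an oblivious adversary splits the loss of every action among the current round and the next $d$. Their main result is a reduction, called CoLoWrapper, whose regret is bounded in terms of the regret and the stability of a base bandit algorithm (their Theorem~4). With Follow the Regularized Leader (FTRL) and Tsallis entropy as the base algorithm, it has regret at most $28\sqrt{(d+1)KT}$ (their Corollary~7). CoLoWrapper discards every observation that mixes two arms. Since the discarded rounds must still be paid for, their positions are randomized, and stability is needed to compare them with the rounds that are kept. The stability of FTRL is in turn proved by implicitly differentiating a Lagrange multiplier and sorting the arms.

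In this work we show that the mixed observations can be kept, which makes all of these steps unnecessary. Our main contribution is a reduction (Relay, Algorithm~\ref{a:relay}) with fixed blocks and no stability assumption (Theorem~\ref{t:relay}). It gives regret at most $15\sqrt{dKT}$ for every $d\ge1$ (Corollary~\ref{c:relay}); the case $d=0$ is the ordinary bandit problem. This is a complete proof of the $\sqrt{(d+1)KT}$ rate. Its only other ingredient is the standard regret bound of FTRL, which the original proof also uses, and which we prove in the appendix for completeness.

Relay needs the regret bound of the base algorithm to hold against adaptive adversaries, as the usual bounds do. So that no part of the original statements is lost, we also prove Theorem~4 and Corollary~7 of \citet{main} for CoLoWrapper itself, with no added hypothesis (Theorem~\ref{t:colo} and Corollary~\ref{c:colo}). The stability of FTRL then takes five lines (Lemma~\ref{l:stable}). Lastly, a direct argument gives their lower bound without its logarithmic factor (Theorem~\ref{t:lower}). The table compares the results.

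\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{main} & this paper\\ \hline\hline
\textsc{upper bound} ($d\ge1$) & $28\sqrt{(d+1)KT}$ & $15\sqrt{dKT}$\\ \hline
\textsc{stability of FTRL} & $2(1+\ln K)/\eta$ & $2/\eta$ (not needed by Relay)\\ \hline
\textsc{lower bound} & $\widetilde\Omega\bigl(\sqrt{(d+1)KT}\bigr)$ & $\frac1{96}\min\bigl\{T,\sqrt{(d+1)KT}\bigr\}$\\ \hline
\end{tabular}
\end{center}

The idea behind Relay is the following. Play one arm in each block of $d$ rounds, and add up everything observed in blocks $n$ and $n+1$. The sum contains the entire loss of block $n$, plus pieces of the losses of blocks $n-1$ and $n+1$. These pieces may be as large as the loss we want to measure. However, if the arms of the two neighboring blocks are chosen without regard to the arm of block $n$, then the pieces shift the losses of all arms equally, and such a shift does not change the regret. Three copies of the base algorithm, taking turns, guarantee this.

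\paragraph{Further related work}
The closest reduction to ours is that of \citet{wan}; see also \citet{wang}. It feeds the observations of each fixed block to a single algorithm that tolerates adaptive adversaries, and counts the spillover between blocks as an error. This gives regret of order $T^{2/3}$, which \citet{wan} show to be unavoidable, up to logarithmic factors, if the delays adapt to the player. The ingredients of Relay are known separately. Running copies in rotation is due to \citet{wo}, and was extended by \citet{jgs}; there it serves to wait for delayed feedback that is not anonymous. Blocking against losses with memory appears in \citet{adt}. That a shift common to all arms cancels in the regret is the starting point of semiparametric bandits \citep{green,kws}. The random blocks of CoLoWrapper come from \citet{dhk}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The number of arms $K\ge2$, the delay bound $d\ge0$, and the horizon $T$ are known to the player. (With one arm the regret is zero.) Before the game, the adversary fixes components $\ell_t^{(s)}(i)\ge0$, for $s\in\{0,\dots,d\}$ and $i\in[K]$, such that $\ell_t(i):=\sum_{s=0}^d\ell_t^{(s)}(i)\le1$. They are zero for $t\le0$. If the player picks arm $I_t$ in round $t$, then $\ell_t^{(s)}(I_t)$ is charged in round $t+s$. At the end of round $t$, the player observes only the total charge
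\[
Y_t:=\sum_{s=0}^d\ell_{t-s}^{(s)}(I_{t-s}).
\]
Let $y_t(i):=\sum_{s=0}^d\ell_{t-s}^{(s)}(i)$ be the charge to a player who always picks $i$. The regret is
\[
R_T:=\E\Bigl[\sum_{t=1}^TY_t\Bigr]-\min_{i\in[K]}\sum_{t=1}^Ty_t(i),
\]
and $\is$ denotes an arm attaining the minimum. Components charged after round $T$ affect neither $I_1,\dots,I_T$ nor $R_T$. We therefore set $\ell_t^{(s)}=0$ whenever $t+s>T$, and let the game continue beyond $T$ when convenient. With this convention,
\begin{equation}\label{e:regret}
R_T=\E\Bigl[\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(\is)\bigr)\Bigr]\le T.
\end{equation}

A \emph{base algorithm} $A$ plays the ordinary bandit game. In step $n$ it draws an arm $J_n$ from a distribution $q_n$ and observes $f_n(J_n)$, where $f_n\in[0,1]^K$. We write $\cR_N$ for the supremum of
\[
\max_{k\in[K]}\E\Bigl[\sum_{n=1}^N\bigl(f_n(J_n)-f_n(k)\bigr)\Bigr]
\]
over fixed sequences $f_1,\dots,f_N$. We write $\cRad_N$ for its supremum over \emph{adaptive} sequences, in which $f_n$ may be any function of $J_1,\dots,J_{n-1}$.

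\section{The Relay Algorithm}\label{s:relay}

In this section and the next, $d\ge1$. Block $n$ consists of rounds $(n-1)d+1,\dots,nd$. Relay (Algorithm~\ref{a:relay}) assigns the blocks in rotation to three copies of a base algorithm. The copy that chooses the arm $X_n$ of block $n$ receives its feedback at the end of block $n+1$, sits out block $n+2$, and chooses again in block $n+3$.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInput{KwIn}{input}
\SetKwInput{KwInit}{initialize}
\KwIn{base algorithm $A$}
\KwInit{copies $A_0,A_1,A_2$ of $A$ with independent random seeds}
\For{block $n=1,2,\dots$}{
  get an arm $X_n$ from $A_{n\bmod3}$\;
  play $X_n$ throughout the block, and let $S_n$ be the sum of its $d$ observations\;
  \lIf{$n\ge2$}{report $(S_{n-1}+S_n)/(3d)$ to $A_{(n-1)\bmod3}$ as the loss of $X_{n-1}$}
}
\caption{Relay}\label{a:relay}
\end{algorithm}

Let $L_n(i)\in[0,d]$ be the sum of $\ell_t(i)$ over the rounds $t$ of block $n$, and put $X_0:=1$. The feedback has the following form.

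\begin{lemma}\label{l:feedback}
For every $n\ge1$, we have $S_n+S_{n+1}=L_n(X_n)+Z_n$, where $Z_n\in[0,2d]$ is a fixed function of $X_{n-1}$ and $X_{n+1}$.
\end{lemma}
\begin{proof}
No delay exceeds the length of a block. Hence all of $L_n(X_n)$ is charged in blocks $n$ and $n+1$, and every other charge in these two blocks comes from one of the $2d$ actions of blocks $n-1$ and $n+1$. Each of those actions costs at most $1$ in total.
\end{proof}

\section{Upper Bound}\label{s:upper}

We are ready to bound the regret of Relay.

\begin{theorem}\label{t:relay}
For every base algorithm and all $d,T\ge1$, Relay satisfies
\[
R_T\le9d\,\cRad_{\lceil T/(3d)\rceil}.
\]
\end{theorem}
\begin{proof}
Let $N:=\lceil T/(3d)\rceil$ and
\[
g_n(i):=\frac{L_n(i)+Z_n}{3d}\in[0,1],\qquad i\in[K].
\]
By Lemma~\ref{l:feedback}, the copy that chooses $X_n$ is told $g_n(X_n)$.

Fix $c\in\{0,1,2\}$ and condition on the seeds of the two copies other than $A_c$. All congruences are modulo $3$. Every arm $X_r$ with $r\not\equiv c$ is now a function of $X_1,\dots,X_{r-2}$, because the copy that chooses it has received nothing since the end of block $r-2$. Let $n\equiv c$. By induction on $r$, the arms $X_1,\dots,X_{n-1}$ are functions of the earlier choices $X_{n-3},X_{n-6},\dots$ of $A_c$. The same is then true of $X_{n+1}$, hence of $Z_n$ and of $g_n$. Thus $A_c$ plays the ordinary bandit game against the adaptive sequence $(g_n)_{n\equiv c}$. Averaging over the two seeds gives
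\[
\E\Bigl[\sum_{n\in[3N],\ n\equiv c}\bigl(g_n(X_n)-g_n(\is)\bigr)\Bigr]\le\cRad_N.
\]
The shift $Z_n$ cancels in each difference. By \eqref{e:regret} and a sum over the three values of $c$,
\[
R_T=\E\Bigl[\sum_{n=1}^{3N}\bigl(L_n(X_n)-L_n(\is)\bigr)\Bigr]
=3d\,\E\Bigl[\sum_{n=1}^{3N}\bigl(g_n(X_n)-g_n(\is)\bigr)\Bigr]\le9d\,\cRad_N.\qedhere
\]
\end{proof}

As base algorithm we take FTRL with $\frac12$-Tsallis entropy and parameter $\eta>0$, called FTRL from now on. It chooses
\[
q_n:=\operatorname*{argmin}_{q\in\Delta_K}\Bigl\{\sum_{r<n}\langle\fhat_r,q\rangle-2\eta\sum_{i=1}^K\sqrt{q(i)}\Bigr\},
\qquad
\fhat_r(i):=\frac{f_r(i)}{q_r(i)}\,\I\{J_r=i\},
\]
where $\Delta_K$ is the probability simplex. Its regret bound is well known \citep{ab,abl,alt}. Appendix~\ref{s:ftrl} gives a proof that covers adaptive sequences.

\begin{theorem}\label{t:ftrl}
FTRL with $\eta=\sqrt{N/2}$ satisfies $\cR_N\le\cRad_N\le2\sqrt{2KN}$.
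\end{theorem}

When $d=0$, FTRL by itself thus has $R_T\le2\sqrt{2KT}$. The next corollary covers all other $d$.

\begin{corollary}\label{c:relay}
Let $d,T\ge1$ and $N=\lceil T/(3d)\rceil$. Relay, run with FTRL and $\eta=\sqrt{N/2}$, satisfies
\[
R_T\le15\sqrt{dKT}.
\]
\end{corollary}
\begin{proof}
If $T\le225d$, then $R_T\le T\le15\sqrt{dT}$. Otherwise $N\le\frac{76}{75}\cdot\frac T{3d}$, and Theorems~\ref{t:relay} and~\ref{t:ftrl} give $R_T\le18d\sqrt{2KN}\le\sqrt{219\,dKT}$.
\end{proof}

\section{Upper Bound for CoLoWrapper}\label{s:colo}

We turn to the guarantees of \citet{main} for their own algorithm. In this section $d\ge0$ and $m:=2d+1$.

CoLoWrapper uses one copy of a base algorithm $A$ and i.i.d.\ Bernoulli variables $B=(B_t)_{t\ge1}$ with mean $\beta$, independent of the seed of $A$. Round $\tau\ge m$ is an \emph{update round} if $(B_{\tau-2d},\dots,B_\tau)=(0,\dots,0,1)$. This has probability
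\[
\rho:=\beta(1-\beta)^{2d}.
\]
The wrapper gets a new arm from $A$ in round $1$ and right after each update round, and otherwise repeats its last arm. At the end of an update round $\tau$, it reports the loss $\frac1m\sum_{t=\tau-d}^\tau Y_t$ to $A$. Update rounds are at least $m$ apart, and $I_{\tau-2d}=\dots=I_\tau$ for each update round $\tau$.

\begin{definition}[Stability]
A base algorithm is $\xi$-stable if $\E\bigl[\sum_i\bigl(q_{n+1}(i)-q_n(i)\bigr)^+\bigr]\le\xi$ for every fixed loss sequence and every $n$.
\end{definition}

\begin{theorem}\label{t:colo}
For every $\xi$-stable base algorithm, $\beta\in(0,1)$, and $T\ge m$, CoLoWrapper satisfies
\[
R_T\le4d+\frac m{d+1}\Bigl(d\rho\xi T+\frac1\rho\,\cR_{\lfloor T/m\rfloor}\Bigr).
\]
\end{theorem}

This implies Theorem~4 of \citet{main}, whose bound is $2d+\frac m{d+1}\bigl(3d+2d\rho\xi T+\frac1\rho\cR_{\lfloor T/m\rfloor}\bigr)$. We keep their comparison with the arm $I_{\tau-2d}$ and their independence argument, which gives \eqref{e:base} below. The saving comes from averaging over $B$ first: the unconditional law of $I_t$ moves by at most $\rho\xi$ per round, so we never need to locate an update within a window.

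\begin{proof}
Let $h_{u,\tau}(i)\in[0,1]$ be the part of $\ell_u(i)$ that is charged in the window $\{\tau-d,\dots,\tau\}$. It vanishes unless $\tau-2d\le u\le\tau$. Put $g_\tau:=\frac1m\sum_{u=\tau-2d}^\tau h_{u,\tau}\in[0,1]^K$. The loss reported in an update round $\tau$ is $g_\tau(I_{\tau-2d})$. So, given $B$, the base algorithm faces the fixed sequence formed by the vectors $g_\tau$ of the update rounds.

The set $\cU$ of update rounds in $[T]$ has at most $\lfloor T/m\rfloor$ elements, and a shorter loss sequence can be padded with zeros. The arm $I_{\tau-2d}$ depends on $B$ only through $B_1,\dots,B_{\tau-2d-1}$, so it is independent of the event $\tau\in\cU$. Therefore
\begin{equation}\label{e:base}
\rho\sum_{\tau=m}^T\E\bigl[g_\tau(I_{\tau-2d})-g_\tau(\is)\bigr]
=\E\Bigl[\sum_{\tau\in\cU}\bigl(g_\tau(I_{\tau-2d})-g_\tau(\is)\bigr)\Bigr]\le\cR_{\lfloor T/m\rfloor}.
\end{equation}

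Next, fix $h\in[0,1]^K$. If $t$ is not an update round, then $I_{t+1}=I_t$. If it is the $n$-th one, then $\E[h(I_{t+1})-h(I_t)\mid B]=\E[\langle h,q_{n+1}-q_n\rangle\mid B]\le\xi$. Averaging over $B$ and telescoping,
\begin{equation}\label{e:drift}
\E[h(I_{t+j})]\le\E[h(I_t)]+j\rho\xi\qquad(t\ge1,\ j\ge0).
\end{equation}
Let $c_t:=\E[Y_t]-y_t(\is)$. Applying \eqref{e:drift} to each $h_{u,\tau}$, and using $0+1+\dots+2d=md$, we get
\begin{equation}\label{e:window}
\sum_{t=\tau-d}^\tau c_t=\sum_{u=\tau-2d}^\tau\E\bigl[h_{u,\tau}(I_u)-h_{u,\tau}(\is)\bigr]
\le m\,\E\bigl[g_\tau(I_{\tau-2d})-g_\tau(\is)\bigr]+md\rho\xi.
\end{equation}

Each round lies in at most $d+1$ of the windows with $m\le\tau\le T$, and in exactly $d+1$ unless it is among the first $2d$ or the last $d$ rounds. Each of these two groups of rounds is charged by at most $2d$ actions, and so costs the player at most $2d$. Since $c_t\le\E[Y_t]$,
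\[
R_T=\sum_{t=1}^Tc_t\le4d+\frac1{d+1}\sum_{\tau=m}^T\sum_{t=\tau-d}^\tau c_t.
\]
Now substitute \eqref{e:window} and then \eqref{e:base}.
\end{proof}

It remains to show that FTRL is stable. The square root has infinite slope at $0$, so $q_n$ has full support, and by first-order optimality $\eta/\sqrt{q_n(i)}-\sum_{r<n}\fhat_r(i)$ does not depend on $i$. Hence there is a number $\mu_n$ such that
\begin{equation}\label{e:step}
\frac\eta{\sqrt{q_{n+1}(i)}}=\frac\eta{\sqrt{q_n(i)}}+\fhat_n(i)-\mu_n\qquad\text{for all }i\in[K].
\end{equation}
\citet{main} bound the mass gained by the arms that were not played, which requires an upper bound on $\mu_n$. The same mass is lost by the arm that was played, and to bound it there we need only the sign of $\mu_n$.

\begin{lemma}\label{l:stable}
FTRL is $(2/\eta)$-stable, and the bound holds for every realization.
\end{lemma}
\begin{proof}
We have $\mu_n\ge0$, since otherwise \eqref{e:step} would make every probability decrease. So only the arm $j=J_n$ can lose mass. Let $x:=1/\bigl(\eta\sqrt{q_n(j)}\bigr)$. As $\fhat_n(j)\le1/q_n(j)$, equation \eqref{e:step} gives $q_{n+1}(j)\ge q_n(j)(1+x)^{-2}\ge q_n(j)(1-2x)$. Thus
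\[
\sum_i\bigl(q_{n+1}(i)-q_n(i)\bigr)^+=q_n(j)-q_{n+1}(j)\le\frac{2\sqrt{q_n(j)}}\eta\le\frac2\eta.\qedhere
\]
\end{proof}

\begin{corollary}[\citealp{main}, Corollary~7]\label{c:colo}
Let $T\ge1$ and $N=\lfloor T/m\rfloor$. CoLoWrapper, run with $\beta=1/m$, FTRL, and $\eta=\sqrt{N/2}$, satisfies $R_T\le c\sqrt{(d+1)KT}$, with $c=2\sqrt2$ for $d=0$ and $c=28$ for $d\ge1$.
\end{corollary}
\begin{proof}
For $d=0$ the wrapper is FTRL itself, and Theorem~\ref{t:ftrl} applies. Let $d\ge1$, and note that $m\le2(d+1)\le K(d+1)$. If $T<m$, every player has $R_T\le T\le\sqrt{mT}$, so it does not matter how ties are broken when $\eta=0$. If $T\ge m$, then $4d\le2\sqrt{mT}$ and $N\ge T/(2m)$, so $\xi=2/\eta\le4\sqrt{m/T}$. Also $1/(em)\le\rho\le1/m$. By Theorems~\ref{t:colo} and~\ref{t:ftrl},
\[
R_T\le4d+\xi T+2em\,\cR_N\le6\sqrt{mT}+4e\sqrt{2mKT}\le(6+8e)\sqrt{(d+1)KT},
\]
and $6+8e<28$.
\end{proof}

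\section{Lower Bound}

The upper bounds above do not depend on this section, which shows that they are tight. As in \citet{main}, the adversary charges all the losses of a block in its last round. They then invoke a linear bandit lower bound of \citet{shamir}, and lose a logarithmic factor in passing from Gaussian to bounded losses. We use bounded noise from the start, followed by the averaging argument of \citet{auer}. A similar factor was removed for combinatorial bandits by \citet{ito}, with a different construction.

\begin{theorem}\label{t:lower}
For all $K\ge2$, $d\ge0$, $T\ge1$, and every player, there are loss components for which
\[
R_T\ge\tfrac1{96}\min\bigl\{T,\sqrt{(d+1)KT}\bigr\}.
\]
\end{theorem}
\begin{proof}
For $\theta\in[0,\frac12]$, the map $\varphi_\theta(v):=v-\theta v(1-v)$ is an increasing bijection of $[0,1]$ with $\varphi_\theta'(v)=1+\theta(2v-1)$. If $V$ is uniform on $[0,1]$, a change of variables and $\ln x\le x-1$ give
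\begin{equation}\label{e:kl}
\KL\bigl(V\,\|\,\varphi_\theta(V)\bigr)=\int_0^1\varphi_\theta'\ln\varphi_\theta'\le\int_0^1\varphi_\theta'(\varphi_\theta'-1)=\frac{\theta^2}3.
\end{equation}

Let $b:=\min\{d+1,T\}$, $N:=\lfloor T/b\rfloor$, and $\eps:=\frac12\min\{1,\sqrt{K/N}\}$. Divide the first $bN$ rounds into $N$ blocks of length $b$, and give the other rounds zero loss. Draw $k\in[K]$ and $V_1,\dots,V_N\in[0,1]$ uniformly and independently. In every round of block $n$, arm $k$ has loss $\varphi_\eps(V_n)$ and the other arms have loss $V_n$. All of it is charged in the last round of the block. It suffices to bound from below the regret against $k$, averaged over this draw, and for that we may assume that the player is deterministic.

Let $x_n(i)$ be the fraction of block $n$ spent on arm $i$, and let $\bar x:=\frac1N\sum_nx_n$. The vector $x_n$ is determined by the observations of the earlier blocks, and the only informative observation in block $n$ is $b\,\varphi_{\eps x_n(k)}(V_n)$. Let $\Pb_k$ be the law of the observations given $k$, and $\Pb_0$ their law when all arms have loss $V_n$. By the chain rule, \eqref{e:kl}, and $x_n(k)^2\le x_n(k)$, we have $\KL(\Pb_0\|\Pb_k)\le\eps^2N\,\E_0[\bar x(k)]/3$. Pinsker's and Jensen's inequalities give
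\[
\frac1K\sum_{k=1}^K\E_k[\bar x(k)]
\le\frac1K\sum_{k=1}^K\Bigl(\E_0[\bar x(k)]+\eps\sqrt{N\,\E_0[\bar x(k)]/6}\Bigr)
\le\frac1K+\eps\sqrt{\frac N{6K}}\le\frac34.
\]
Since $V_n$ is independent of $(k,x_n)$, each round of a block spent away from arm $k$ adds $\eps\,\E[V_n(1-V_n)]=\eps/6$ to the expected regret. Using $bN\ge T/2$, the average regret is at least
\[
\frac{bN\eps}{24}\ge\frac1{96}\min\bigl\{T,\sqrt{bKT}\bigr\}=\frac1{96}\min\bigl\{T,\sqrt{(d+1)KT}\bigr\}.\qedhere
\]
\end{proof}

\section{Conclusions}

To learn from composite anonymous feedback, the player does not have to isolate the loss of an arm. It is enough that whatever is mixed with that loss does not depend on the arm chosen, and three copies of a bandit algorithm taking turns achieve this. Together with the lower bound, this shows that the minimax regret is within a constant factor of $\min\{T,\sqrt{(d+1)KT}\}$ for all $K\ge2$, $d\ge0$, and $T\ge1$.

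\appendix

\section{Regret of FTRL with Tsallis Entropy}\label{s:ftrl}

The following is the standard mirror descent argument.

\begin{proof}[Proof of Theorem~\ref{t:ftrl}]
Fix an arm $k$, let $e_k$ be the corresponding vertex of $\Delta_K$, and put
\[
\Phi(q):=\frac\eta{\sqrt{q(k)}}+\eta\sum_i\sqrt{q(i)}\ge0.
\]
Fix $n$, and write $q=q_n$, $q'=q_{n+1}$, and $z_i=\sqrt{q(i)}-\sqrt{q'(i)}$. The coordinates of $q'-e_k$ sum to zero, so the optimality condition \eqref{e:step} gives
\[
\langle\fhat_n,q'-e_k\rangle
=\sum_i\Bigl(\frac\eta{\sqrt{q'(i)}}-\frac\eta{\sqrt{q(i)}}\Bigr)\bigl(q'(i)-e_k(i)\bigr)
=\Phi(q)-\Phi(q')-\sum_i\frac{\eta z_i^2}{\sqrt{q(i)}}.
\]
Moreover, $q(i)-q'(i)=2\sqrt{q(i)}\,z_i-z_i^2$ and $\fhat_n\ge0$, so by the AM--GM inequality
\[
\langle\fhat_n,q-q'\rangle\le\sum_i2\fhat_n(i)\sqrt{q(i)}\,z_i
\le\sum_i\frac{\eta z_i^2}{\sqrt{q(i)}}+\frac1\eta\sum_i\fhat_n(i)^2q(i)^{3/2}.
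\]
Adding the two displays,
\[
\langle\fhat_n,q_n-e_k\rangle\le\Phi(q_n)-\Phi(q_{n+1})+\frac1{\eta\sqrt{q_n(J_n)}}.
\]
Given $J_1,\dots,J_{n-1}$, both $f_n$ and $q_n$ are fixed. Hence the left side has expectation $\E[f_n(J_n)-f_n(k)]$, and the last term has conditional expectation $\sum_i\sqrt{q_n(i)}/\eta\le\sqrt K/\eta$. As $q_1$ is uniform, $\Phi(q_1)=2\eta\sqrt K$. Summing over $n$ gives $\cRad_N\le2\eta\sqrt K+N\sqrt K/\eta=2\sqrt{2KN}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Abernethy et~al.(2015)]{alt}
J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NIPS}, 2015.

\bibitem[Arora et~al.(2012)]{adt}
R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.

\bibitem[Audibert and Bubeck(2009)]{ab}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

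\bibitem[Audibert et~al.(2014)]{abl}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Cesa-Bianchi et~al.(2022)]{main}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, C.~Gentile, and Y.~Mansour. Nonstochastic bandits with composite anonymous feedback. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2112.02866. Preliminary version by Cesa-Bianchi, Gentile, and Mansour in \emph{COLT}, 2018.

\bibitem[Dekel et~al.(2014)]{dhk}
O.~Dekel, E.~Hazan, and T.~Koren. The blinded bandit: learning with adaptive feedback. In \emph{NIPS}, 2014.

\bibitem[Greenewald et~al.(2017)]{green}
K.~Greenewald, A.~Tewari, S.~Murphy, and P.~Klasnja. Action centered contextual bandits. In \emph{NIPS}, 2017. arXiv:1711.03596.

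\bibitem[Ito et~al.(2019)]{ito}
S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. In \emph{NeurIPS}, 2019.

\bibitem[Joulani et~al.(2013)]{jgs}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.

\bibitem[Krishnamurthy et~al.(2018)]{kws}
A.~Krishnamurthy, Z.~S. Wu, and V.~Syrgkanis. Semiparametric contextual bandits. In \emph{ICML}, 2018. arXiv:1803.04204.

\bibitem[Pike-Burke et~al.(2018)]{pike}
C.~Pike-Burke, S.~Agrawal, C.~Szepesv\'ari, and S.~Gr\"unew\"alder. Bandits with delayed, aggregated anonymous feedback. In \emph{ICML}, 2018. arXiv:1709.06853.

\bibitem[Shamir(2015)]{shamir}
O.~Shamir. On the complexity of bandit linear optimization. In \emph{COLT}, 2015.

\bibitem[Wan et~al.(2022)]{wan}
Z.~Wan, X.~Sun, and J.~Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764, 2022.

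\bibitem[Wang et~al.(2021)]{wang}
S.~Wang, H.~Wang, and L.~Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In \emph{AAAI}, 2021. arXiv:2012.07048.

\bibitem[Weinberger and Ordentlich(2002)]{wo}
M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\end{thebibliography}

\end{document}
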